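# Identifying drift, diffusion, and jumps from a fixed finite set of temporal snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan et al. proved that the drift and diffusion of every linear additive noise SDE are determined by its temporal marginals exactly when the initial law has no continuous generalized rotational symmetry. Their theorem uses the marginals at all times. We show that one explicit set of $O(d^2\log d)$ times, depending only on the dimension $d$, carries the same information. It works for every initial law and every drift, with no exceptional parameters, and even when the noise is an unknown Lévy process. We assume only exponential moments.

If the initial law has a finite symmetry group $\Gamma$, then $2\log_2|\Gamma|+3$ fixed snapshots identify every Brownian system, and logarithmic growth is necessary. We also determine exactly how many snapshots are needed when the times may be randomized.

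## 1 Introduction

Destructive measurements, such as single-cell sequencing, record a population at a few times chosen before its dynamics are known. A guarantee of identifiability should therefore hold for a finite schedule, fixed in advance, whatever the true system is. This paper proves such a guarantee for linear stochastic differential equations (SDEs).

### 1.1 Background and related work

**Identifiability.** Theorem 1 of [GJR+24] relates identifiability of $dX_t=AX_t\,dt+G\,dW_t$ to auto-rotational invariance of $X_0$. The published version [GJR+26] corrects the condition to account for Gaussian coordinates. It calls $X_0$ *weakly auto-rotationally invariant* if a nontrivial one-parameter linear group preserves all its cumulants of order other than two. When $X_0$ has a moment generating function, it proves that every pair $(A,GG^T)$ is determined by $(p_t)_{t\ge0}$ if and only if $X_0$ is not weakly auto-rotationally invariant. For nonlinear SDEs, [YL26] proves identifiability for generic initial densities, also from a continuum of times.

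**Finitely many observations.** Three distinct snapshots at random times almost surely identify a gradient-flow SDE within a countable set of candidates [GJL+26]. For a cyclic trajectory of a linear ODE with distinct real eigenvalues, $d+1$ equally spaced observations suffice [WHG+24]. In an analytic family with $r$ parameters, $2r+1$ generic experiments are as informative as all experiments [Son02]. Here $r$ is of order $d^2$, and the resulting times are not explicit and depend on the initial law. Parameter counting gives no bound for an unknown jump measure.

**Methods.** We take the use of cumulants from [GJR+26]. Irrational ratios of sampling gaps are a known remedy for aliasing [DQC09], and hyperbolic crosses are used for universal interpolation in [Sau18]. Our stabilizer chains follow the idea of [Sin60], and bounding such chains by dimension and degree is in the spirit of [GL23]. Lemma 4 adapts the Bieberbach–Frobenius proof of Jordan's theorem [CR62, §36].

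### 1.2 Our contributions

1. We give fixed schedules that work for all systems simultaneously.

   (a) One explicit schedule of $O(d^2\log d)$ times determines the whole curve of marginals, even with unknown jumps (Theorem 1). The theorem of Guan et al. therefore holds unchanged on this schedule (Corollary 1).

   (b) For Brownian noise, $O(d\log d)$ times suffice when cumulants of bounded order determine the symmetries of $X_0$. This is optimal up to the logarithm.

   (c) For a finite symmetry group we give a dimension-free bound, asymptotically optimal up to a factor of two. A version of it allows arbitrarily heavy-tailed jumps (Theorem 2).

2. With randomized times, the worst-case number of snapshots is exactly $k+3$ for Brownian noise, where $k\le d$ measures the continuous symmetry of $X_0$. With jumps it is exactly $d+3$ (Theorem 3; the lower bounds assume $d\ge3$).

## 2 Mathematical setup

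Let $Z$ be a Lévy process in $\mathbb R^d$, independent of $X_0$, and consider

$$dX_t=AX_t\,dt+dZ_t,\qquad X_0\sim p_0. \tag{1}$$

Throughout, $p_0$ has a finite moment generating function near $0$. We consider two models.

- In the *Brownian model*, $Z=GW$. The parameters are $A$ and $H=GG^T$, which may be singular.
- In the *jump model*, $Z$ is any Lévy process such that $Z_1$ has a finite moment generating function near $0$. The parameters are $A$ and the law of $Z$.

We write $p_t$ for the law of $X_t$. A tilde marks a second system in the same model with the same $p_0$.

Put $a=A^T$, $K_t(\xi)=\log\mathbb E e^{\xi\cdot X_t}$ and $\Psi(\xi)=\log\mathbb E e^{\xi\cdot Z_1}$. Solving (1) gives

$$K_t=K_0\circ e^{ta}+\int_0^t\Psi\circ e^{ra}\,dr. \tag{2}$$

We identify $K_t$ with its Taylor series, which determines $p_t$, and use (2) to define it for all real $t$. Taking differences removes the noise:

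$$(K_t-K_{t'})\circ e^{ra}=K_{t+r}-K_{t'+r}. \tag{3}$$

**Definition 1.** A *schedule* is a finite set $T\subset[0,\infty)$ containing $0$. It has $|T|$ snapshots. It is *sufficient* for a system if every second system with $\tilde p_t=p_t$ on $T$ has $\tilde p_t=p_t$ for all $t\ge0$.

**Definition 2.** The *symmetry group* of $p_0$ is the real algebraic group

$$\Gamma=\{g\in GL_d(\mathbb R):\ K_0\circ g-K_0\text{ is a quadratic form}\}.$$

Its *rank* is $k=\max_\xi\dim\{E\xi:E\in\operatorname{Lie}\Gamma\}$. Its *degree* $m_0$ is the least $m\ge2$ such that truncating $K_0$ at degree $m$ gives the same group.

The degree exists by the Hilbert basis theorem, and it equals $2$ for Gaussian laws. The law $p_0$ fails to be weakly auto-rotationally invariant exactly when $k=0$, that is, when $\Gamma$ is finite. The *length* of a finite group is the largest number of strict inclusions in a chain of subgroups. It is at most $\log_2$ of the order.

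In the Brownian model $\Psi$ is quadratic. Hence, if $K_t$ and $\tilde K_t$ agree up to degree $m_0$, then $e^{t\tilde a}e^{-ta}\in\Gamma$, and so $p_t=\tilde p_t$.

For $\tau,\sigma>0$ with irrational ratio, define the *hyperbolic cross*

$$S_N=\{i\tau+j\sigma:\ i,j\in\mathbb Z_{\ge0},\ (i+1)(j+1)\le N\}.$$

It has at most $N(1+\ln N)$ elements.

## 3 Examples of non-identifiability

The following pairs give our lower bounds. All have positive definite diffusion.

Let $X_0$ be the independent sum of a finitely supported vector $Y$ and $\mathcal N(0,I)$. The cumulant generating function of $Y$ is analytic on $\mathbb R^d$ and grows at most linearly. Therefore $g\in\Gamma$ if and only if $g^TY\sim Y$. For any matrix $C$ and large integer $c$, the parameters $A=C-cI$ and $H=2cI-C-C^T\succ0$ give

$$X_t\sim e^{-ct}e^{tC}Y+\mathcal N(0,I).$$

In the first two pairs we only specify $C$ and $\tilde C$. Let $J$ be the planar rotation by $\pi/2$.

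**Pair 1: Finite symmetry.** Let $\ell\ge2$ and $d\ge\ell^2$. Let $Y$ have atoms $\pm e_j$ for $j\le\ell$ and $e_j$ for $j>\ell$, with masses that depend only on $j$ and differ for different $j$. Then $\Gamma\cong(\mathbb Z/2)^\ell$ has length $\ell$. Take any schedule $\{t_1=0,\dots,t_\ell\}$.

The function $(1-|t|/\varepsilon)_+$ is a characteristic function, and for small $\varepsilon$ it vanishes at all $t_i-t_j$ with $i\ne j$. By Carathéodory's theorem, there are at most $\binom\ell2+1$ frequencies $\omega_n$ and probability weights $\pi_n$ such that

$$\sum_n\pi_n\cos\big(\omega_n(t_i-t_j)\big)=0\qquad(i\ne j).$$

Put $C=\bigoplus_n\omega_nJ$ and $v=(\sqrt{\pi_n},0)_n$, padded with zeros. The vectors $e^{-t_iC}v$ are orthonormal, so after an orthogonal change of basis they equal $e_i$.

Let $R_i$ change the sign of coordinate $i$, and put $\tilde C=R_1CR_1$. Then $e^{-t_iC}e^{t_i\tilde C}=R_iR_1$, so the snapshots agree. The curve $e^{-tC}e^{t\tilde C}$ is not constant, so it leaves the finite group $\Gamma$ and the marginals differ at other times.

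**Pair 2: Rank $k<d$.** Let $d\ge2$ and let $Y$ be uniform on $e_{k+1},\dots,e_d$. Then $\operatorname{Lie}\Gamma$ consists of the matrices with range in $\operatorname{span}(e_1,\dots,e_k)$, so the rank is $k$. Take any schedule $T=\{t_0=0,\dots,t_{k+1}\}$ and write $u(z)=(e^{zt})_{t\in T}$.

If $k=0$, use $C=0$ and $\tilde C=(2\pi/t_1)J\oplus0$.

Otherwise put $n=k+1$. Choose distinct $\lambda_1,\dots,\lambda_n\in\mathbb Q[i]$, with $\lambda_2=\bar\lambda_1$ and the others real, such that the $u(\lambda_j)$ are independent. By the Vandermonde determinant, any such tuple works after scaling by a small rational. The nonzero entire function

$$f(z)=\det[u(z),u(\lambda_1),\dots,u(\lambda_n)]$$

vanishes at $\lambda_1$. Dirichlet's theorem gives real $\omega_j\to\infty$ with $e^{i\omega_jt}\to1$ on $T$. By Hurwitz's theorem, $f$ has zeros $\mu_j$ with $\mu_j-i\omega_j\to\lambda_1$, so $u(\mu_j)\to u(\lambda_1)$. For large $j$, replacing $\lambda_1,\lambda_2$ by $\mu_j,\bar\mu_j$ therefore gives a second basis of the same space.

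Let $w(t),\tilde w(t)\in\mathbb R^n$ list the two families of exponentials, with each conjugate pair replaced by its real and imaginary parts. Then $w=R\tilde w$ on $T$ for an invertible real matrix $R$. The distinct curves $w$ and $R\tilde w$ solve linear ODEs, and a fixed change of basis makes $w(0)=e_n$. Let $C,\tilde C$ be their matrices, padded with zeros.

In both cases the snapshots agree. For some arbitrarily small $t$, the matrix $e^{-tC}e^{t\tilde C}$ is near $I$ but moves an atom of $Y$, so the marginals differ.

**Pair 3: Rank $d$.** Let $d\ge3$ and $p_0=\mathcal N(0,I)$. Take any schedule $T$ with $d+2$ snapshots, and define $u$ as above.

Suppose $y'=Cy+c_0$, with $c_0$ constant and $Ce_1=\nu e_1$. Differentiation shows that

$$\Sigma(t)=I+e_1(y(t)-y(0))^T+(y(t)-y(0))e_1^T$$

solves the covariance equation $\Sigma'=A\Sigma+\Sigma A^T+H$ for

$$A=C-\tfrac\nu2I,\qquad H=-A-A^T+e_1y'(0)^T+y'(0)e_1^T.$$

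Take rationals $\nu\in(-2,-1)$, $\alpha,z_1,\dots,z_{d-3}\in(-4,-3)$ and $\beta,\varepsilon>0$. Set

$$w(t)=(e^{\alpha t}\cos\beta t,\ e^{\alpha t}\sin\beta t,\ e^{z_1t},\dots,e^{z_{d-3}t}),\qquad y=(\varepsilon^2e^{\nu t},\varepsilon w).$$

Then $A+A^T\preceq-I$, so $H\succ0$ for small $\varepsilon$. If $T\subset t_*\mathbb Z$, replacing $\beta$ by $\beta+2\pi/t_*$ gives the second system, again for small $\varepsilon$.

Otherwise we choose the parameters so that

$$e^{\nu t}=b_0+b_1e^{\tilde\nu t}+b\cdot w(t)\quad\text{on }T,\qquad\tilde\nu\in(-2,-1)\setminus\{\nu\}. \tag{4}$$

Substituting the right side for $e^{\nu t}$ gives a curve $\tilde y\ne y$ that agrees with $y$ on $T$. It solves an affine ODE with $\tilde Ce_1=\tilde\nu e_1$, the same lower block as $C$, and an off-diagonal block of size $O(\varepsilon)$. Hence $\tilde H\succ0$ for small $\varepsilon$.

It remains to arrange (4). The closure of $\{(\beta t)_{t\in T}\bmod2\pi:\beta\in\mathbb Q_{>0}\}$ is a torus of dimension at least two. Fix a plane $\mathfrak t$ in its Lie algebra. Its vectors vanish at $t=0$, so $\mathfrak t+\mathbb Ru(0)$ has dimension three.

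The vectors $u(z)$, for rational $z$ in any interval, span $\mathbb R^{d+2}$. We can therefore choose $\alpha$ and then the $z_j$ so that

$$\Pi=\mathfrak t\,u(\alpha)+\mathcal K,\qquad\mathcal K=\operatorname{span}\{u(\alpha),u(0),u(z_1),\dots,u(z_{d-3})\},$$

is a hyperplane, where products are entrywise. Choose $\nu\ne\nu^*$ in $(-2,-1)\cap\mathbb Q$ with $u(\nu),u(\nu^*)\notin\Pi$. Then

$$u(\nu)-\kappa u(\nu^*)\equiv\delta\,u(\alpha)\pmod{\mathcal K}$$

for some $\kappa\ne0$ and $\delta\in\mathfrak t$.

Consider $\det[u(z),u(\nu),\delta u(\alpha),u(\alpha),u(0),u(z_1),\dots,u(z_{d-3})]$ as a function of $z$. By Descartes' rule for exponential sums, it is nonzero and its $d+1$ real zeros, which include $\nu^*$, are simple. At $z=\nu^*$, the columns other than $u(\nu)$ are independent.

Choose $\beta$ with $(\beta t)_{t\in T}$ within $\eta^2$ of $\eta\delta$ modulo $2\pi$. As $\eta\to0$, the samples of $e^{\alpha t}\cos\beta t$ and $\eta^{-1}e^{\alpha t}\sin\beta t$ tend to $u(\alpha)$ and $\delta u(\alpha)$. With these columns substituted and $\eta$ small, the determinant vanishes at some $\tilde\nu$ near $\nu^*$, while the columns other than $u(\nu)$ stay independent. This is (4).

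In Pairs 2 and 3, the first system belongs to a countable family that does not depend on $T$.

## 4 System identification from finitely many marginals

### 4.1 SDE parameter identifiability on fixed schedules

**Theorem 1.** *Let $\tau/\sigma$ be irrational. In either model, suppose that two systems have the same marginals on $S_N$.*

*(a) If $N\ge30d^2$, they have the same marginals at all times.*

*(b) If $N\ge6(1+d+d\log_2m)$ for an integer $m\ge2$, their cumulants up to order $m$ agree at all times. In the Brownian model with $m=m_0$, they have the same marginals at all times.*

*Proof.* In case (a), put $h=5d^2$. In case (b), put $h=\lfloor1+d+d\log_2m\rfloor$ and truncate all series at degree $m$, which preserves (3). Let $D=\{0,\tau,\sigma\}$. Since $(i+1)(j+1)\le6$ when $i+j\le3$, we have $S_h+D+D+D\subset S_{6h}\subset S_N$.

Fix $\rho\in\{\tau,\sigma\}$ and put $g=e^{\rho\tilde a}e^{-\rho a}$. Applying (3) to both systems gives

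$$(K_t-K_{t'})\circ g=K_t-K_{t'}\qquad(t,t'\in S_h+D+D). \tag{5}$$

Let $M\subset GL_d(\mathbb C)$ be the algebraic group fixing both $K_\tau-K_0$ and $K_\sigma-K_0$. By (3), $e^{ta}ge^{-ta}\in M$ if and only if $g$ fixes both $K_{t+\tau}-K_t$ and $K_{t+\sigma}-K_t$. So (5) shows that $g\in M$, and that

$$e^{ta}e^{-t\,gag^{-1}}=(e^{ta}ge^{-ta})g^{-1}\in M\qquad(t\in S_h+D).$$

This membership extends to all real $t$. In case (a) that is Proposition 1 of the Appendix, and in case (b) it follows from Lemmas 2 and 3(b).

By telescoping, $g$ fixes $K_t-K_0$ for $t\in\tau\mathbb Z+\sigma\mathbb Z$, and hence for all $t$ by continuity of the coefficients. Using $\tilde K_\rho=K_\rho$, we obtain

$$(K_t-K_0)\circ e^{\rho\tilde a}=K_{t+\rho}-K_\rho,\qquad(\tilde K_t-K_0)\circ e^{\rho\tilde a}=\tilde K_{t+\rho}-K_\rho.$$

Thus the closed set $\{t:K_t=\tilde K_t\}$ is invariant under translation by $\pm\tau$ and $\pm\sigma$. It contains $0$, so it is $\mathbb R$. The last claim of (b) follows from the property of $m_0$ noted in Section 2. □

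**Corollary 1.** *In the Brownian model, every pair $(A,H)$ is determined by its marginals on $S_{30d^2}$ if and only if $X_0$ is not weakly auto-rotationally invariant.*

*Proof.* Combine Theorem 1(a) with the theorem of [GJR+26] stated in Section 1.1. □

For a Gaussian initial law, Theorem 1(b) uses $O(d\log d)$ snapshots, while Pair 3 shows that $d+3$ can be necessary. Without continuous symmetry, the bound need not involve the dimension.

**Theorem 2.** *Let $\tau/\sigma$ be irrational, and let $T=\{j\tau,j\sigma:0\le j\le\ell+1\}$, which has $2\ell+3$ snapshots.*

*(a) If $\Gamma$ is finite of length $\ell$, the marginals on $T$ determine every pair $(A,H)$ in the Brownian model. For $\ell\ge2$ and $d\ge\ell^2$, there is such a law for which no schedule with $\ell$ snapshots does so.*

*(b) Let $\varphi_0$ be the characteristic function of $p_0$. Suppose that the invertible linear maps preserving $\{\varphi_0=0\}$ form a finite group of length $\ell$. Then the marginals on $T$ determine $A$ and the law of $Z$ among all systems (1), with no moment condition on $Z$.*

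*Proof.* The lower bound is Pair 1. Let $\psi$ be the characteristic exponent of $Z$. Then $p_t$ has characteristic function

$$(\varphi_0\circ e^{ta})\exp\int_0^t\psi\circ e^{ra}\,dr,$$

whose zero set is $e^{-ta}\{\varphi_0=0\}$. In both parts, therefore, $e^{t\tilde a}e^{-ta}$ lies in a finite group of length $\ell$ for all $t\in T$. Lemma 1 gives $\tilde a=a$.

Put $\omega=\tilde\psi-\psi$. Since $\varphi_0$ is analytic, it is nonzero on a dense set. For $t\in\{\tau,\sigma\}$, the continuous function $\xi\mapsto\int_0^t\omega(e^{ra}\xi)\,dr$ thus takes values in $2\pi i\mathbb Z$. It vanishes at $0$, and hence everywhere.

Replacing $\xi$ by $e^{va}\xi$ and differentiating in $v$ shows that $r\mapsto\omega(e^{ra}\xi)$ has periods $\tau$ and $\sigma$. It is therefore constant. Its integral is zero, so $\omega=0$. □

For example, the group in (b) is finite when $p_0$ is uniform on a cube.

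### 4.2 SDE parameter identifiability on random schedules

Pair 1 shows that fixed schedules must grow with the finite symmetries of $p_0$. Randomizing the times removes this cost.

**Theorem 3.** *Let $q=k$ in the Brownian model and $q=d$ in the jump model. Fix a system, and let $\Lambda$ be the additive group generated by the eigenvalues of $A$. If $\tau\Lambda\cap2\pi i\mathbb Z=\{0\}$, then*

$$\{0,\tau,\dots,(q+1)\tau,\ s\}$$

*is sufficient for all but countably many $s>0$. In particular, if $\tau,s$ are independent and uniform on an interval, these $q+3$ snapshots are almost surely sufficient for each system.*

*For $d\ge3$, the number $q+3$ is optimal. In the Brownian model for each rank $k$, and in the jump model, there is an initial law for which no random schedule with $q+2$ snapshots is almost surely sufficient for each system.*

*Proof.* By Pairs 2 and 3, every schedule with $q+2$ snapshots fails for some member of a fixed countable family. Countable additivity gives optimality.

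For sufficiency, truncate all series at degree $m$. In the Brownian model, take $m=m_0$ and let $\mathcal P$ be the space of quadratic forms. In the jump model, let $\mathcal P$ be the polynomials of degree at most $m$ vanishing at $0$. There we treat each $m$ separately and take the union of the exceptional sets.

The real algebraic group $\mathsf G=GL_d(\mathbb R)\ltimes\mathcal P$ acts on polynomials by $(g,P)x=x\circ g^T+P$. By (2), the truncation of $K_t$ is $x(t)=e^{t\theta}x(0)$, where $\theta=(A,\Psi)$. As coordinates on $\mathsf G$ we use the entries of $g$ and $g^{-1}$ and the coefficients of $P$. The coordinates of $e^{t\theta}$ are exponential polynomials with exponents in $\Lambda$, and $\operatorname{ad}\theta$ has spectrum in $\Lambda$. Put $U=e^{\tau\theta}$ and $x_j=U^jx(0)$.

*Step 1: The stabilizer chain.* Let $\mathfrak a_n$ be the Lie algebra of the common stabilizer of $x_0,\dots,x_n$. It consists of the pairs $(E,Q)$ with $E^T\xi\cdot\nabla x_j+Q=0$ for all $j\le n$.

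Suppose that $(E_n,Q_n)\in\mathfrak a_n\setminus\mathfrak a_{n+1}$ exists for every $0\le n\le q$. The matrix

$$\big(E_n^T\xi\cdot\nabla(x_{j+1}-x_0)\big)_{0\le n,j\le q}$$

is triangular, with nonzero polynomials on its diagonal. So the $q+1$ vectors $E_n^T\xi$ are independent for some $\xi$, contradicting the definition of $q$.

Hence $\mathfrak a_n=\mathfrak a_{n+1}=\mathfrak a_0\cap\operatorname{Ad}(U)\mathfrak a_n$ for some $n\le q$, and $\mathfrak n=\mathfrak a_q$ is $\operatorname{Ad}(U)$-invariant. The map $z\mapsto e^{\tau z}$ is injective on $\Lambda$, so $\operatorname{ad}\theta$ is a polynomial in $\operatorname{Ad}(U)$. It therefore also preserves $\mathfrak n$.

Let $\Delta$ be the stabilizer of $x_0,\dots,x_q$, let $\Delta^\circ$ be its identity component, and let $\mathsf G'$ be the normalizer of $\mathfrak n$. Then $\mathsf G'$ contains $\Delta$ and all $e^{t\theta}$, and $\Delta^\circ$ fixes every $x(t)$. The Lie group $L=\mathsf G'/\Delta^\circ$ acts on the polynomials fixed by $\Delta^\circ$. Its adjoint representation $\operatorname{Ad}_L$ is given by polynomials in the coordinates on $\mathsf G'$.

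*Step 2: The exceptional times.* Choose representatives of the finite group $\Delta/\Delta^\circ$. Let $\mathbb F\subset\mathbb R$ be a countable field containing their coordinates, those of $U$, the coefficients of $x_0$, and the coefficients of the polynomials defining $\operatorname{Ad}_L$. Let $\mathbb F_s$ be generated over $\mathbb F$ by the coordinates of $e^{s\theta}$.

Exclude every $s$ for which $e^{2\pi is/\tau}$ is algebraic over $\mathbb F_s$. Such an $s$ is a zero of a finite sum $\sum_nf_n(t)e^{2\pi int/\tau}$, where the $f_n$ are polynomials over $\mathbb F$ in the coordinates of $e^{t\theta}$ and are not all zero. The sets $\Lambda+2\pi in/\tau$ are disjoint, so this sum is a nonzero analytic function. There are countably many such sums, so we have excluded countably many $s$. These include all $s\in\tau\mathbb Q$.

Let $\mathcal C$ consist of the $\eta\in\operatorname{Lie}L$ such that $e^{\tau\eta}\in U\Delta/\Delta^\circ$ and $\operatorname{ad}\eta$ has no nonzero eigenvalue in $(2\pi i/\tau)\mathbb Z$. The exponential map is locally injective at each such $\tau\eta$, so $\mathcal C$ is countable. For each $\eta\in\mathcal C$ with $e^{t\eta}x_0\not\equiv x(t)$, exclude the countably many times at which these analytic curves agree.

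*Step 3: Conclusion.* Let $s$ be any remaining time, and suppose that $\tilde\theta$ matches the snapshots. Put $\tilde U=e^{\tau\tilde\theta}$ and $\tilde V=e^{s\tilde\theta}$. Since $\tilde Ux_j=Ux_j$ for $j\le q$, we have $\tilde U\in U\delta\Delta^\circ$ for one of the representatives $\delta$. As $\tilde U$ and $\tilde V$ commute,

$$\tilde Vx_j=\tilde U^jx(s)=(U\delta)^jx(s)\qquad(0\le j\le q). \tag{6}$$

The right sides are fixed by $\Delta^\circ$, so $\tilde V^{-1}\Delta^\circ\tilde V\subset\Delta$ and $\tilde V\in\mathsf G'$. The closed subgroup $\{t:e^{t\tilde\theta}\in\mathsf G'\}$ contains $\tau$ and $s$, so it is $\mathbb R$. Thus $\tilde\theta$ has an image $\eta\in\operatorname{Lie}L$.

Viewed as equations for $\tilde V$, the relations (6) have coefficients in $\mathbb F_s$ and solution set $\tilde V\Delta$. The image of this set under $\operatorname{Ad}_L$ is finite. By the Tarski–Seidenberg theorem, each matrix entry ranges over a finite semialgebraic set defined over $\mathbb F_s$, so it is algebraic over $\mathbb F_s$. The eigenvalues of $\operatorname{Ad}_L\tilde V=e^{s\operatorname{ad}\eta}$ are therefore algebraic over $\mathbb F_s$.

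The first exclusion now forces $\eta\in\mathcal C$. Since $e^{s\eta}x_0=x(s)$, the second gives $e^{t\tilde\theta}x_0=x(t)$ for all $t$. □

In particular, if $X_0$ is not weakly auto-rotationally invariant, three random snapshots almost surely identify any given Brownian system.

### 4.3 Causal graph identification

In the Brownian model, [GJR+24, Proposition 1] reads directed edges from the nonzero entries of $A$, and pairwise confounding from the off-diagonal entries of $H$. When $\Gamma$ is finite, the fixed schedules of Corollary 1 and Theorem 2(a) determine both for every system. This includes sparse systems and systems with repeated eigenvalues, which a statement about generic matrices may exclude.

## 5 Conclusions

For linear SDEs with exponential moments, an explicit finite schedule distinguishes every pair of systems that continuous observation distinguishes. It can be chosen knowing only the dimension, even when the noise has an unknown jump measure.

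Some questions remain. The optimal size of a universal schedule lies between $d+3$ and $O(d^2\log d)$, and we have not determined it. Heavy-tailed jumps are covered only by Theorem 2(b). Finally, all our results concern exact marginals, and we prove no rates for estimation from samples.

## A Appendix

Let $B,B'$ be complex square matrices and put $\gamma(t)=e^{-tB}e^{tB'}$. Then

$$\gamma(t+r)=e^{-tB}\gamma(r)e^{tB}\,\gamma(t). \tag{7}$$

As before, $\tau/\sigma$ is irrational and $D=\{0,\tau,\sigma\}$.

### A.1 Chains of subgroups

**Lemma 1.** *Let $\Phi$ be a finite matrix group of length $\ell$. If $\gamma(j\tau),\gamma(j\sigma)\in\Phi$ for $0\le j\le\ell+1$, then $B=B'$.*

*Proof.* Put $U=e^{\tau B}$ and $\Phi_n=\bigcap_{j=0}^nU^j\Phi U^{-j}$. Since $\Phi_{n+1}=\Phi\cap U\Phi_nU^{-1}$, the sequence is constant once two consecutive terms agree. It is therefore constant from index $\ell$ on.

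By (7), $\gamma(\tau)\in\Phi_\ell$, and then $\gamma(j\tau)\in\Phi$ for all $j\ge0$. Two of these values coincide, so $e^{n\tau B}=e^{n\tau B'}$ for some $n\ge1$. The same holds for a multiple of $\sigma$. The closed subgroup $\{t:e^{tB}=e^{tB'}\}$ is thus $\mathbb R$. □

**Lemma 2.** *Let $M\subset GL_d(\mathbb C)$ be an algebraic subgroup, and put $M_t=e^{tB}Me^{-tB}$. Suppose that every strictly decreasing chain of nonempty finite intersections of the $M_t$ has at most $h$ members. If $\gamma(t)\in M$ on $S_h+D$, then $\gamma(t)\in M$ for all real $t$.*

*Proof.* By (7), $\gamma(\tau)$ and $\gamma(\sigma)$ lie in $M_+=\bigcap_{t\in S_h}M_t$.

Order $\mathbb Z_{\ge0}^2$ by total degree and then lexicographically, and write $M_{(i,j)}=M_{i\tau+j\sigma}$. Call $u$ *new* if $u=0$ or $\bigcap_{v<u}M_v\not\subset M_u$. By hypothesis there are at most $h$ new points.

If $u$ is not new, conjugation shows that $u+w$ is not new for any $w\in\mathbb Z_{\ge0}^2$. So if $(i,j)$ is new, the whole rectangle below it is new, and $(i+1)(j+1)\le h$. Induction along the order gives $M_+=\bigcap_{u\in\mathbb Z_{\ge0}^2}M_u$.

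It follows that $M_+\subset e^{\rho B}M_+e^{-\rho B}$ for $\rho\in\{\tau,\sigma\}$. These groups have the same dimension and number of components, so they are equal. Thus $M_+\subset M_t$ for all $t\in\tau\mathbb Z+\sigma\mathbb Z$. By (7), $\gamma(t)\in M$ on this dense set, and hence everywhere. □

**Lemma 3.** *Consider a strictly decreasing chain of subgroups of $GL_d(\mathbb C)$.*

*(a) If each is the common stabilizer, under conjugation, of some subspaces of $\mathbb C^{d\times d}$, the chain has at most $3d^2+1$ members.*

*(b) If each is the common stabilizer of some polynomials of degree at most $m$, it has at most $1+d+d\log_2m$ members.*

*Proof.* (a) Embed $GL_d$ in $\mathbb C^{2d^2}$ by $g\mapsto(g,g^{-1})$. It has dimension $d^2$ and degree at most $2^{d^2}$, and all the groups are cut out by quadrics. The degree of a group means the sum of the degrees of its components. These degrees are equal, since translation is linear.

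Let $M'\subsetneq M$ be two of the groups, with $c=\dim M-\dim M'$. If $c=0$, then $\deg M'\le\frac12\deg M$. If $c>0$, then $c$ generic combinations of the equations of $M'$ cut $M$ in a variety of dimension $\dim M'$ that contains $M'$. Bézout's inequality gives $\deg M'\le2^c\deg M$.

In either case $2\dim+\log_2\deg$ falls by at least one. This quantity lies in $[0,3d^2]$.

(b) A chain with $n+1$ members gives polynomials $f_1,\dots,f_n$ of degree at most $m$, where $f_i$ is fixed by member $i+1$ but not by member $i$. Hence $f_i\notin F_{i-1}$, where $F_i=\mathbb C(f_1,\dots,f_i)$.

Let $I$ be the set of indices for which $f_i$ is transcendental over $F_{i-1}$. Adjoining a transcendental element to both fields of a finite extension preserves its degree. Therefore $[F_n:\mathbb C(f_I)]\ge2^{n-|I|}$. Complete $f_I$ to a transcendence basis of $\mathbb C(\xi)$ by coordinates $\xi_{I'}$. The same fact and Bézout's inequality give

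$$2^{n-|I|}\le[\mathbb C(\xi):\mathbb C(f_I,\xi_{I'})]\le m^{|I|}.$$

Since $|I|\le d$, we obtain $n\le d+d\log_2m$. □

### A.2 Sampling curves in algebraic groups

**Lemma 4.** *Let $\mathfrak s$ be a complex simple Lie algebra, and let $\Phi$ be a finite group of inner automorphisms acting irreducibly on it. Then $|\Phi|\le32^{\dim\mathfrak s}$.*

*Proof.* The group $\Phi$ lies in the adjoint group of a compact real form $\mathfrak u$, and so acts unitarily. We use the operator norm.

First, any $u,v\in\Phi$ at distance less than $1/2$ from $I$ commute. Put $v_0=v$ and $v_{n+1}=uv_nu^{-1}v_n^{-1}$. Then $\|v_{n+1}-I\|\le2\|u-I\|\,\|v_n-I\|$, so eventually $v_n=I$. If $u$ commutes with $v_{n+1}$, it commutes with $v_nuv_n^{-1}$. Since $v_n$ sends no nonzero vector to an orthogonal one, it must then preserve each eigenspace of $u$. Backward induction proves the claim.

The principal logarithms of these elements commute. They are derivations, because the arguments of their eigenvalues are less than $\pi/3$ in absolute value and so add without wrapping. They therefore span an abelian $\Phi$-invariant subspace of $\operatorname{ad}\mathfrak s\cong\mathfrak s$, which must be zero. Thus distinct elements of $\Phi$ are at distance at least $1/2$.

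By conjugating into the fundamental alcove, each element is $e^{\operatorname{ad}X}$ with $X\in\mathfrak u$ and $\|\operatorname{ad}X\|\le2\pi$. The exponential is $1$-Lipschitz on skew-Hermitian matrices. A volume comparison in $\mathfrak u$ gives $|\Phi|\le(1+8\pi)^{\dim\mathfrak s}$. □

The next result does not depend on the degree of the subgroup. This is why Theorem 1(a) is uniform in the initial law and the noise.

**Proposition 1.** *Let $M\subset GL_d(\mathbb C)$ be any algebraic subgroup. If $\gamma(t)\in M$ on $S_{5d^2}+D$, then $\gamma(t)\in M$ for all real $t$.*

*Proof.* Let $\mathsf H$ be the smallest algebraic subgroup containing $\gamma(\mathbb R)$, with Lie algebra $\mathfrak h$. It is connected, and by (7) it is normalized by every $e^{tB}$. Replace $M$ by $M\cap\mathsf H$.

Apply Lemmas 2 and 3(a) to the stabilizer of an $M$-invariant subspace. This shows:

$$\text{a subspace of }\mathbb C^{d\times d}\text{ invariant under conjugation by }M\text{ is invariant under }\mathsf H. \tag{8}$$

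In particular $\operatorname{Lie}M$ is an ideal, so $M^\circ$ is normal in $\mathsf H$. Suppose that $M^\circ\ne\mathsf H$. The nontrivial connected group $\mathsf H/M^\circ$ has a quotient that is $\mathbb C^\times$, $(\mathbb C,+)$, or an adjoint simple group. We obtain a surjective algebraic homomorphism $\lambda$ from $\mathsf H$ to this quotient, with $\lambda(M)$ finite. In each case we show that $\gamma(\mathbb R)\subset\ker\lambda$, contradicting the minimality of $\mathsf H$.

*The multiplicative case.* The characters of $\mathsf H$ form a countable set, so the continuous action of $e^{tB}$ fixes $\lambda$. By (7), $t\mapsto\lambda(\gamma(t))$ is a homomorphism. It takes finitely many values on $\tau\mathbb Z+\sigma\mathbb Z$, so it is trivial.

*The additive case.* Here $M\subset\ker\lambda$. The conjugates of $\ker\lambda$ under $e^{tB}$ are kernels of algebraic homomorphisms $\mathsf H\to(\mathbb C,+)$. These homomorphisms form a vector space of dimension at most $d^2$, and an intersection of kernels depends only on their span. So Lemma 2 applies to $\ker\lambda$.

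*The simple case.* Here $\lambda$ is the action of $\mathsf H$ on a simple quotient $\mathfrak s=\mathfrak h/\mathfrak k$, of dimension at most $d^2-1$. Only finitely many ideals of $\mathfrak h$ have simple quotient, so $e^{tB}$ preserves $\mathfrak k$. Thus $e^{tB}$ and $e^{tB'}=e^{tB}\gamma(t)$ induce one-parameter groups on $\mathfrak s$.

By (8), $\lambda(M)$ acts irreducibly on $\mathfrak s$. By Lemma 4, its length is at most $5d^2-5$. The set $S_{5d^2}+D$ contains $j\tau$ and $j\sigma$ for all $0\le j\le5d^2$. Lemma 1 shows that the two induced groups coincide, so $\lambda(\gamma(t))=I$ for all $t$.

Hence $\mathsf H=M^\circ$, which proves the proposition. □
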